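# The Number of Variables Needed to Factor a Planar Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The low-rank approach to semidefinite programming substitutes $X=RR^T$ and optimizes over the $nr$ entries of $R$. We ask how far this number can be lowered by imposing structure on $R$ when the data are sparse. The entries of $R$ may be arbitrary polynomials of degree $d$ in the new variables. They are chosen from the sparsity pattern alone and must preserve the optimal value exactly. For every planar pattern of treewidth $k\ge 1$, we construct such a factorization with $O(dnk^{1/d})$ variables. For the $k\times\ell$ grid with $k\le \ell$, and for $d$ up to a constant multiple of $\log k$, we prove that this count is optimal within a factor $O(\log^3 k)$, and within a constant factor when $d=1$. The lower bounds already hold for maxcut relaxations with signed weights. On square grids, therefore, no linear structure saves more than a constant factor over the usual $n^{3/2}$ variables, and the best exponent for each fixed degree $d$ is $1+1/(2d)$.

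**Keywords:** semidefinite programming, low-rank factorization, planar graphs, lower bounds, Schur–Weyl duality.

## 1 Introduction

A successful way to solve a large semidefinite program (SDP)

$$\min\{C\bullet X : A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq 0\} \tag{1}$$

is to remove the cone constraint by writing $X=RR^T$. For the maxcut relaxation, Homer and Peinado [13] took $R$ square, and Burer and Monteiro [6] took it triangular. In [7], Burer and Monteiro observed that any structure on $R$ is permissible as long as some optimal solution retains a factor with that structure. Their choice, based on a theorem of Barvinok [3] and Pataki [21], was to keep about $\sqrt{2m}$ columns. For maxcut this leaves about $\sqrt2\,n^{3/2}$ variables, even when the whole instance is described by $O(n)$ numbers.

Later work has concentrated on the number of columns. Laurent and Varvitsiotis [16] showed that one more than the treewidth of the sparsity pattern is enough, and Tang and Toh [26] treated sparse plus low-rank data. In the other direction, Colin de Verdière [8] exhibited planar patterns that support rank of order $\sqrt n$; see also [10]. A lower bound on the rank, however, does not bound the number of variables well, since a factor with many columns may be sparse or otherwise structured.

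There is good reason to expect savings. By nested dissection [19], a planar graph has a chordal extension with $O(n\log n)$ edges, and the completion methods of Fukuda et al. [12] and Burer [5] work with those entries only. One can also write each row of $R$ as a combination of its earlier neighbors in the extension plus a new coordinate, as in recursive regression models [27]. This gives a polynomial factorization with $O(n\log n)$ variables. Its degree is governed by the height of the elimination tree, which is of order $\sqrt n$ for a square grid.

These facts lead to three questions about planar patterns, which to our knowledge have not been studied.

- **Q1** Can a linear structure on $R$, such as sparsity, symmetry, or any other linear relations among its entries, do substantially better than low rank?
- **Q2** Can one do better if the entries of $R$ are polynomials of small degree $d$?
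- **Q3** What is the least number of variables for each $d$?

We require throughout that one factorization preserve the exact optimal value for all instances with the given pattern. The answer to Q1 is then negative: on a square grid every linear structure needs $\Omega(n^{3/2})$ variables, even for maxcut with signed weights. The answer to Q2 is positive: for every planar pattern, a factorization of degree $d$ replaces the count $nr$ by $O(dnr^{1/d})$, where $r$ is any rank that suffices for the pattern. In particular, $O(n^{5/4})$ variables are enough in degree two. For Q3, we show that on grids, for $d$ up to a constant multiple of $\log r$, no polynomial factorization beats this count by more than a factor $O(\log^3 r)$.

The last result is the main one. Counting dimensions cannot prove it, since the unique optimal solutions of instances with $O(n)$ data form a set of dimension $O(n)$. We instead count linearly independent products of entries, a method introduced for arithmetic circuits by Shoup and Smolensky [25] and developed by Raz [22]. What has to be shown is that optimal solutions on a grid have almost as many independent products as arbitrary matrices do, although every small separator forces a rank deficiency in them.

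Section 2 gives the definitions and states the main theorem. Section 3 constructs the factorizations, and Section 4 proves the lower bounds. Section 5 discusses what remains open.

### 1.1 Notation and terminology

We write $A\bullet B=\operatorname{trace}(A^TB)$, and $e$ for the vector of ones. Graphs are simple and have vertex set $V=\{1,\dots,n\}$. A symmetric matrix has *pattern* $G$ if its off-diagonal nonzeros lie on edges of $G$. Two matrices *agree on* $G$ if they have the same diagonal and the same entries on the edges. The $k\times \ell$ *grid* is the Cartesian product of paths with $k$ and $\ell$ vertices. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

## 2 The Structured Formulation

In this section, we make the three questions precise and state their answers.

### 2.1 Factorizations and their size

A *factorization of degree $d$ with $D$ variables* is a map $R:\mathbb R^D\to\mathbb R^{n\times p}$ whose entries are real polynomials of degree at most $d$. The number $p$ of columns and the coefficients are unrestricted. It turns (1) into the nonlinear program

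$$\inf\{C\bullet R(z)R(z)^T : A_i\bullet R(z)R(z)^T=b_i,\ i=1,\dots,m,\ z\in\mathbb R^D\}. \tag{2}$$

Square, triangular, symmetric, sparse and low-rank factors all have degree one.

We call $R$ *complete* for $G$ if every $X\succeq0$ agrees on $G$ with some $R(z)R(z)^T$. In this case (1) and (2) attain the same objective values whenever $C,A_1,\dots,A_m$ have pattern $G$.

We call $R$ *exact* for $G$ if (2) has the same optimal value as (1) for all problems

$$\min\{C\bullet X:\operatorname{diag}(X)=e,\ X\succeq0\} \tag{3}$$

in which $C$ has pattern $G$. Up to an additive constant, these are the maxcut relaxations on $G$ with real edge weights. A complete factorization is exact. Our constructions will be complete, while our lower bounds assume only exactness.

The *Gram dimension* $\operatorname{gd}(G)$ is the least $r$ such that every $X\succeq0$ agrees on $G$ with a positive semidefinite matrix of rank at most $r$. We use two known bounds.

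**Theorem 2.1** ([3, 21, 16]) *If $m$ linear equations have a positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\le m$. Moreover, $\operatorname{gd}(G)$ is at most the treewidth of $G$ plus one.*

A planar graph has at most $3n$ edges, so its Gram dimension is at most $\sqrt{8n}$. The $k\times\ell$ grid has Gram dimension at most $k+1$.

### 2.2 The main theorem

**Theorem 2.2** *There are positive constants $c_1,c_2,k_0$ with the following properties.*

*(a) Let $G$ be planar, let $r\ge\max\{2,\operatorname{gd}(G)\}$ be an integer, and let $d\ge1$. Then $G$ has a complete factorization of degree $d$ with at most $c_2\,d\,n\,r^{1/d}$ variables.*

*(b) Let $G$ be the $k\times\ell$ grid, where $\ell\ge k\ge k_0$ and $n=k\ell$. Every exact factorization of degree one has at least $c_1nk$ variables.*

*(c) For the same grid and $1\le d\le c_1\log k$, every exact factorization of degree $d$ has at least*

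$$c_1\,\frac{d\,n\,k^{1/d}}{\log^3k}$$

*variables.*

For square grids and fixed $d$, the least number of variables is thus $n^{1+1/(2d)}$ up to logarithmic factors. Degree $O(\log n)$ gives $O(n\log n)$ variables, and any count of the form $n(\log n)^{O(1)}$ requires degree $\Omega(\log n/\log\log n)$. The lower bounds also apply to every graph that contains the grid as a subgraph, such as a toroidal grid.

## 3 The Product Factorization

In this section, we prove Theorem 2.2(a). The idea is to apply the rank reduction of Theorem 2.1 separately inside the pieces of a planar graph, at $d$ different scales. The resulting products of sparse matrices resemble the partitioned inverses of sparse linear algebra [1].

### 3.1 The construction

We use the planar divisions of Frederickson [11] in the following form; see also [15].

**Theorem 3.1** *There is a constant $\kappa\ge1$ such that, for every planar graph and every real $s\ge1$, there are a set $B\subseteq V$ with $|B|\le\kappa n/s$ and a partition of $V\setminus B$ into parts with the following properties. No edge joins two different parts, and each part $K$ has at most $\kappa s^2$ vertices and a set $\partial K$ of at most $\kappa s$ neighbors in $B$.*

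Put $s_j=r^{1-j/d}$. For $1\le j<d$, let $B_j$ and its parts be given by Theorem 3.1 with $s=s_j$, and let $p_j=\lceil\sqrt{8\kappa}\,s_j\rceil$. Let $B_d=V$. The sets $B_j$ need not be nested. Define matrices $R_j$, with rows indexed by $B_j$, by

$$R_1=Q_1,\qquad R_{j+1}=\big[\,M_{j+1}R_j\ \ \ Q_{j+1}\,\big]\quad(1\le j<d). \tag{4}$$

Here $Q_1$ has $r$ columns and all its entries are variables. The matrix $Q_{j+1}$ has $p_j$ columns. For $i\in B_{j+1}$, row $i$ of $M_{j+1}$ and of $Q_{j+1}$ is specified as follows:

(i) if $i\in B_j$, then the row of $M_{j+1}$ is the $i$-th unit vector and the row of $Q_{j+1}$ is zero;

(ii) if $i$ lies in a part $K$ of $V\setminus B_j$, then the row of $M_{j+1}$ has variables in the columns $\partial K$ and zeros elsewhere, and the row of $Q_{j+1}$ consists of variables.

The factorization is $R=R_d$, which has degree $d$. For $d=1$ it is the ordinary low-rank factorization.

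**Proposition 3.2** *The factorization (4) is complete for $G$ and has $O(dnr^{1/d})$ variables.*

**Proof.** We have $|B_j|\le\kappa n/s_j$ for all $j\le d$, and $s_j/s_{j+1}=r^{1/d}$. Hence the number of variables is at most

$$|B_1|\,r+\sum_{j=1}^{d-1}|B_{j+1}|(\kappa s_j+p_j)=O(dnr^{1/d}).$$

Fix $X\succeq0$. We show by induction on $j$ that the variables can be chosen so that $R_j$ consists of the rows indexed by $B_j$ of an $n$-row matrix $U$ for which $UU^T$ agrees with $X$ on $G$. The case $j=d$ is the assertion. The case $j=1$ holds because $r\ge\operatorname{gd}(G)$.

Suppose the claim holds for some $j<d$, and let $u_i$ be the rows of $U$. For each part $K$ and each $i\in K$, write $u_i=f_i+g_i$, where $f_i$ lies in the span of $\{u_b:b\in\partial K\}$ and $g_i$ is orthogonal to that span.

The subgraph induced by $K$ has at most $4\kappa s_j^2$ vertices and edges in total. By Theorem 2.1, there are vectors $g_i'\in\mathbb R^{p_j}$, $i\in K$, with the same norms as the $g_i$ and the same inner products along the edges inside $K$.

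Replace $u_i$ by $(f_i,g_i')$ for $i\in K$, and by $(u_i,0)$ for $i\in B_j$. All norms are preserved, as are the inner products along edges inside a part or inside $B_j$. For an edge from $i\in K$ to $b\in\partial K$, we have $\langle f_i,u_b\rangle=\langle u_i,u_b\rangle$. There are no other edges. Finally, each $f_i$ is a combination of the rows of $R_j$ indexed by $\partial K$, so the new rows indexed by $B_{j+1}$ have the form (4). ■

### 3.2 The function and gradient evaluations

The saving in variables would be of little use if $R$ had to be stored. The next proposition shows that this is unnecessary for the augmented Lagrangian method of [7].

**Proposition 3.3** *Suppose $d\le\log_2r$, and put $\bar D=dnr^{1/d}$. For an SDP with pattern $G$, the augmented Lagrangian of (2) and its gradient can be evaluated in $O(r\bar D)$ flops plus a constant number of passes over the data, using $O(\bar D)$ storage beyond the data and multipliers.*

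**Proof.** Since $s_j\le2^{-j}r$, the matrix $R$ has $O(r)$ columns. Each column is obtained from a column of some $Q_j$ by the sparse products in (4), at a cost of $O(\bar D)$. Forming the columns one at a time, we accumulate the $O(n)$ entries of $RR^T$ on $G$. These determine the function value and the matrix $\tilde S$, with pattern $G$, for which the gradient with respect to $R$ is $2\tilde SR$. A second sweep recomputes each column, multiplies it by $2\tilde S$, and applies the chain rule backward through (4). This again costs $O(\bar D)$ per column. ■

For a square grid, taking $d=\lfloor\log_2r\rfloor$ lowers the storage from order $n^{3/2}$ to order $n\log n$, while the bound on the flop count grows by a logarithmic factor.

## 4 Lower Bounds

In this section, we prove parts (b) and (c) of Theorem 2.2. We first show that the optimal solution of (3) on a grid can be made to carry out a prescribed linear computation.

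### 4.1 Forcing an optimal solution

An $\alpha\times\beta$ *array* consists of cells arranged in $\alpha$ columns and $\beta$ rows. Each cell receives one vector from the left and one from below. It emits one vector to the right and one upward, each a linear combination of the two received. A basis $u_1,\dots,u_w$ of $\mathbb R^w$, called the *sources*, enters at the bottom of the first $w$ columns. Zero vectors enter elsewhere along the left and bottom boundaries.

The sides of the cells are called *positions*, and the vector $v_i$ that crosses position $i$ is its *signal*. A *program* is a choice of the sources and of all the coefficients. It is *anchored* if, in the first $w$ rows, the sources travel upward unchanged while row $s$ successively adds up $u_s,\dots,u_w$. Every sum $u_s+\dots+u_{s'}$ with $s\le s'$ is then a signal.

The proof below uses the standard uniqueness argument for positive semidefinite stresses [9, 17] and the usual linear crossover gadget [20].

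**Proposition 4.1** *There is a positive integer $\gamma$ such that the positions of the $\alpha\times\beta$ array can be identified, once and for all, with distinct vertices of the $\gamma\alpha\times\gamma\beta$ grid so that the following holds. For every anchored program there is a matrix $C\succeq0$, whose pattern is the grid, such that (3) has optimal value zero and every optimal solution satisfies*

$$X_{ij}=\frac{\langle v_i,v_j\rangle}{\|v_i\|\,\|v_j\|} \tag{5}$$

*for all positions $i,j$ with nonzero signals.*

**Proof.** Consider a cell that receives $f$ from the left and $g$ from below, and emits $f'$ to the right and $g'$ upward. With an auxiliary signal $c$, its action can be written as three relations

$$c=f+g,\qquad f'=\lambda c+\lambda'g,\qquad g'=\mu c+\mu'f .$$

Place a node for $c$ at the center of the cell and nodes for $f,g,f',g'$ on its sides. Place the three relations in the southwest, southeast and northwest corners, respectively. Represent each relation by a triangle whose vertices are private copies of its three signals, and join each copy to the node that it copies.

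The resulting graph $H$ is drawn without crossings, has maximum degree three, and repeats one fixed piece in every cell. Drawing this piece once on a sufficiently fine grid and tiling shows that the $\gamma\alpha\times\gamma\beta$ grid contains a subdivision of $H$, for a constant $\gamma$. Neither $H$ nor this drawing depends on the program.

Give each copy the vector of its original. Let $x^TSx$ be the sum of the squares of the following linear forms in scalar variables $x_i$:

- the residual of each relation, evaluated on its three copies;
- the difference between each copy and its original;
- the variable at each boundary position where a zero vector enters.

Then $S\succeq0$ has pattern $H$. A vector in its null space is determined by its values at the sources, and these values are arbitrary. Therefore

$$\ker S=\{(\langle v_i,\xi\rangle)_i:\xi\in\mathbb R^w\}. \tag{6}$$

To subdivide an edge $ij$ by a new vertex $o$, add $(x_o-x_i+S_{ij}x_j)^2$ to the form and set $v_o=v_i-S_{ij}v_j$. This cancels the entry on $ij$, creates off-diagonal entries only on $io$ and $oj$, and preserves (6). We may thus assume that $S$ has the pattern of a subgraph of the grid.

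Next delete all vertices with $v_i=0$. Every null vector vanishes on them, so (6) remains true for the principal submatrix that is left.

Let $W$ have the remaining vectors $v_i$ as rows, and let $\Delta=\operatorname{Diag}(\|v_i\|)$. Let $C$ be $\Delta S\Delta$, padded with zeros. The matrix (5), extended by an identity block, is feasible with objective value zero, and so it is optimal.

Let $X$ be the restriction of any optimal solution to the remaining vertices. Then $S\bullet(\Delta X\Delta)=0$, and (6) gives $\Delta X\Delta=W\Gamma W^T$ for a symmetric matrix $\Gamma$. Comparing diagonals, we obtain $v_i^T(\Gamma-I)v_i=0$ for all $i$. Apply this to the sums $u_s+\dots+u_{s'}$. Induction on $s'-s$ shows that $u_s^T(\Gamma-I)u_{s'}=0$ for all $s\le s'$. Hence $\Gamma=I$, which is (5). ■

### 4.2 Factorizations of degree one

**Proof of Theorem 2.2(b).** Put $w=\lfloor k/(2\gamma)\rfloor$ and $\tau=\lfloor\ell/(2\gamma)\rfloor$. Proposition 4.1 places a $w\times(w+\tau)$ array in the grid.

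Let $\Gamma$ be a positive definite $w\times w$ matrix with unit diagonal, and let $\sigma\in\{-1,1\}^\tau$. Choose sources with Gram matrix $\Gamma$. Choose an anchored program in which the signal leaving row $w+y$ upward in column $s$ is $\sigma_yu_s$, for $1\le y\le\tau$.

Let $R$ be an exact factorization of degree one with $D$ variables. Restrict it to the $\tau w$ rows at these positions, and let $L\subseteq\mathbb R^\tau\otimes\mathbb R^{w\times p}$ be the linear span of the restricted image. Then $\dim L\le D+1$.

The matrices with unit rows in the affine image of $R$ form a compact set, so the infimum in (2) is attained. By Proposition 4.1, $L$ contains an element $\sigma\otimes U$ with $UU^T=\Gamma$.

Consider the subspace $L_\sigma=L\cap(\sigma\otimes\mathbb R^{w\times p})$. Its image under the polynomial map $\sigma\otimes U\mapsto UU^T$ contains every such $\Gamma$, and these form a set of dimension $w(w-1)/2$. It follows that $\dim L_\sigma\ge w(w-1)/2$.

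Finally, choose $\tau$ linearly independent sign vectors $\sigma$. The sum of the corresponding subspaces $L_\sigma$ is direct, so

$$D+1\ge\tau\,w(w-1)/2=\Omega(\ell k^2).\qquad ■$$

### 4.3 Vectors with nested rank bounds

Fix $h\ge1$, and put

$$N=4^h,\qquad w_j=6\cdot2^j+h\quad(0\le j\le h).$$

Divide $\{1,\dots,N\}$ into consecutive intervals of length $4^j$, called the *blocks of level $j$*. A tuple $v=(v_1,\dots,v_N)$ of vectors in $\mathbb R^N$ is *admissible* if, for every $j$, the vectors in each block of level $j$ span a space of dimension at most $w_j$.

These rank bounds have two properties. They are strong enough that admissible tuples can be computed by a small array, and they are weak enough that most products of inner products remain independent. For the first property we use a layout modeled on Leighton's tree of meshes [18].

**Proposition 4.2** *There are an array with $O(h2^h)$ rows and columns, and positions $x_1,\dots,x_N,y_1,\dots,y_N$ in it, with the following property. For any admissible tuples $v$ and $v'$, some anchored program produces, up to a common isometry, the signals $v_i$ at $x_i$ and $v_i'$ at $y_i$.*

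**Proof.** We build a *module of level $j$*, with $\alpha_j$ columns and $\beta_j$ rows. At the bottom of its first $w_j$ columns it receives vectors whose span contains the vectors of a block of level $j$. It ignores all other incoming signals, and it produces the vectors of the block at fixed positions.

A module of level zero is one row of $w_0$ cells, which accumulates the required linear combination.

In a module of level $j$, the first $w_j$ columns carry the inputs upward. To their right we place four modules of level $j-1$ in a $2\times2$ arrangement, with $2w_{j-1}$ extra rows beneath each of the two horizontal pairs. For each of the four sub-blocks, choose $w_{j-1}$ vectors that span the same space as that sub-block. Each extra row accumulates one of these vectors while crossing the first $w_j$ columns. It carries the vector to the right and turns it upward into the appropriate input column. The other cells of the extra rows pass both signals through unchanged. Thus

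$$\alpha_j=w_j+2\alpha_{j-1},\qquad\beta_j=4w_{j-1}+2\beta_{j-1}.$$

The tuples $v$ and $v'$ together span a space of dimension at most $w_{h+1}:=2w_h$, which we embed isometrically in $\mathbb R^{w_{h+1}}$. Use a module of level $h+1$ whose four sub-blocks are $v$, $v'$ and two zero tuples, and place it above $w_{h+1}$ anchoring rows. The recurrences show that both dimensions of the array are $O\big(\sum_{j\le h+1}2^{h-j}w_j\big)=O(h2^h)$. ■

For a permutation $\pi$ in the symmetric group $\mathfrak S_N$, define

$$\varphi_\pi(v,v')=\prod_{i=1}^N\langle v_i,v'_{\pi(i)}\rangle .$$

Under a single rank bound, the relation between such products and monotone subsequences is classical; see Baik and Rains [2]. The next proposition handles all the nested bounds at once.

**Proposition 4.3** *As functions on pairs of admissible tuples, the $\varphi_\pi$ span a space of dimension at least $N!/2$.*

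**Proof.** Let $\mathcal A$ be the real group algebra of $\mathfrak S_N$, acting on $(\mathbb R^N)^{\otimes N}$ by permuting the factors. Write $\otimes v=v_1\otimes\dots\otimes v_N$. The span in question consists of the functions

$$(v,v')\mapsto\langle\otimes v,\ a(\otimes v')\rangle,\qquad a\in\mathcal A. \tag{7}$$

For a block $J$ of level $j$, let $\mathfrak S_J$ be the subgroup that permutes $J$ and fixes all other indices. Let $Z_J$ be the sum of the primitive central idempotents of its group algebra that belong to partitions of $|J|$ with at most $w_j$ rows. Each $Z_J$ acts as an orthogonal projection. Any two blocks are nested or disjoint, so the $Z_J$ commute. Let $Z$ be their product.

*Step 1: the range of $Z$ lies in the span of the tensors $\otimes v$ with $v$ admissible.*

By Schur–Weyl duality [14, Lecture 6], the operators $g^{\otimes J}$ on $(\mathbb R^N)^{\otimes J}$, with $g\in\mathbb R^{N\times N}$, span the direct sum of the full matrix algebras $\operatorname{End}(\mathbb S_\lambda\mathbb R^N)$. Here $\lambda$ runs over the partitions of $|J|$ and $\mathbb S_\lambda$ is the Schur functor.

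The operators with $\operatorname{rank}g\le w_j$ span a two-sided ideal of this algebra. A projection of rank $\min\{w_j,N\}$ acts nontrivially on $\mathbb S_\lambda\mathbb R^N$ whenever $\lambda$ has at most $w_j$ rows. The ideal therefore contains all these summands, and hence the sum of their identities. In other words, $Z_J$ acts as a linear combination of operators $g_J^{\otimes J}$ with $\operatorname{rank}g_J\le w_j$.

Expand every factor of $Z$ in this way, applying the factors of lower level first. The image of a product tensor $\xi_1\otimes\dots\otimes\xi_N$ is then a linear combination of tensors $\otimes v$ with

$$v_i=g_{J_h(i)}\cdots g_{J_1(i)}\,g_{J_0(i)}\,\xi_i,$$

where $J_j(i)$ is the block of level $j$ containing $i$. All vectors in a block of level $j$ lie in the range of the same matrix $g_{J_h}\cdots g_{J_j}$. Hence $v$ is admissible.

*Step 2: if the function (7) vanishes on admissible pairs, then $ZaZ=0$.*

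Let $\varepsilon$ be the tensor product of the $N$ standard basis vectors of $\mathbb R^N$. The tensors $\pi\varepsilon$, $\pi\in\mathfrak S_N$, are orthonormal. By Step 1,

$$0=\langle Z\pi\varepsilon,\ aZ\varepsilon\rangle=\langle\pi\varepsilon,\ ZaZ\varepsilon\rangle,$$

and the right-hand side is the coefficient of $\pi$ in $ZaZ$. The dimension that we seek is therefore at least the rank of the linear map $a\mapsto ZaZ$ on $\mathcal A$.

*Step 3: this rank is at least $N!/2$.*

Let $J$ have level $j$. The algebra $\mathcal A$ is a free module over the group algebra of $\mathfrak S_J$. Multiplication by $1-Z_J$, on either side, therefore has rank $N!\,\theta_j$, where

$$\theta_j=\frac1{|J|!}\sum_{\lambda\text{ with more than }w_j\text{ rows}}f_\lambda^2$$

and $f_\lambda$ is the dimension of the irreducible representation of $\mathfrak S_J$ indexed by $\lambda$.

By Schensted's theorem [24], $\theta_j$ is the probability that a uniformly random permutation of $4^j$ elements has a decreasing subsequence of length $w_j+1$. A union bound gives

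$$\theta_j\le\binom{4^j}{w_j+1}\frac1{(w_j+1)!}\le\left(\frac{\mathrm e^2\,4^j}{(w_j+1)^2}\right)^{w_j+1}\le4^{-w_j}\le4^{-h-6},$$

where $\mathrm e$ is Euler's number and we used $\mathrm e^2/36<1/4$.

There are fewer than $2\cdot4^h$ blocks. Since the $Z_J$ are commuting idempotents, multiplication by $Z$ on either side has a kernel of dimension at most $N!\cdot2\cdot4^{-6}<N!/4$. The composition of the two multiplications thus has rank at least $N!/2$. ■

### 4.4 Factorizations of higher degree

**Proof of Theorem 2.2(c).** Take the largest $h$ for which Propositions 4.1 and 4.2 place the array inside a $k\times k$ grid. For $k\ge k_0$ we have

$$N=4^h=\Omega(k^2/\log^2k).$$

Place one copy of the array in each of $q=\lfloor\ell/k\rfloor$ disjoint $k\times k$ subgrids. Let $x^\nu_i$ and $y^\nu_i$ be the distinguished vertices of copy $\nu$, and put $t=qN$. Then $t=\Omega(n/\log^2k)$. For $\pi=(\pi_1,\dots,\pi_q)\in\mathfrak S_N^q$, consider the monomial of degree $t$

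$$F_\pi(X)=\prod_{\nu=1}^q\prod_{i=1}^NX_{x^\nu_i,\;y^\nu_{\pi_\nu(i)}} .$$

Let $R$ be an exact factorization of degree $d$ with $D$ variables, and suppose that

$$\sum_\pi a_\pi F_\pi\big(R(z)R(z)^T\big)=0\quad\text{for all }z\in\mathbb R^D. \tag{8}$$

Then $\sum_\pi a_\pi F_\pi$ vanishes on the closure of the set of matrices $R(z)R(z)^T$ that are feasible for (3). By exactness and compactness, this closure contains an optimal solution of (3) for every $C$ whose pattern is the grid.

Choose admissible pairs $(v^\nu,v'^\nu)$, $\nu=1,\dots,q$, consisting of nonzero vectors. Let $C$ be the sum of the $q$ costs supplied by Propositions 4.1 and 4.2. Each cost is nonnegative on the feasible set, and their supports are disjoint. An optimal solution for $C$ is therefore optimal for each of them and satisfies (5) in every copy.

Each distinguished vertex occurs exactly once in each $F_\pi$. The denominators in (5) thus contribute the same factor to every monomial, and we conclude that

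$$\sum_\pi a_\pi\prod_{\nu=1}^q\varphi_{\pi_\nu}(v^\nu,v'^\nu)=0. \tag{9}$$

If one of the vectors is zero, then (9) holds trivially.

We have shown that every linear relation (8) implies the relation (9) for all admissible pairs. The $q$ pairs vary independently, so by Proposition 4.3 the products in (9) span a space of dimension at least $(N!/2)^q\ge(N/\mathrm e)^t$. The polynomials in (8) must span a space at least as large. They have degree at most $2dt$ in $D$ variables, and hence

$$\left(\frac N{\mathrm e}\right)^t\le\binom{D+2dt}{2dt}\le\left(\mathrm e\,\Big(1+\frac D{2dt}\Big)\right)^{2dt}.$$

Taking roots, we obtain

$$1+\frac D{2dt}\ge\mathrm e^{-3/2}N^{1/(2d)} .$$

If $c_1$ is small enough and $k_0$ is large enough, then $d\le c_1\log k$ implies $N^{1/(2d)}\ge10$. In that case

$$D\ge\tfrac15\,d\,t\,N^{1/(2d)}=\Omega\!\left(\frac{d\,n\,k^{1/d}}{(\log k)^{2+1/d}}\right),$$

which proves the claim. ■

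For maxcut, Burer and Monteiro [7] eliminate the constraints by normalizing the rows of $R$. Part (c) remains true if exactness is defined through this unconstrained formulation. Indeed, rescaling the rows multiplies all the $F_\pi$ by a common factor, so (8) also holds for the normalized matrices, and the rest of the proof is unchanged.

## 5 Final Remarks

We have determined, up to logarithmic factors, how the number of variables in an exact factorization trades against its degree on grids. Among linear structures, the low-rank factorization is optimal there up to a constant. Each additional degree gives a polynomial saving, and the construction that achieves it works for every SDP with a planar pattern.

Our results have two limitations. First, the lower bounds concern the exact optimal value, with signed weights of unrestricted size. To approximate (3) within a fixed fraction of its range, a rank independent of $n$ is enough [23]. Second, we have not analyzed the local minima of (2) for the product factorization, nor have we tested it numerically. It would be useful to know whether the guarantees available for the low-rank formulation [4] extend to it.

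Two questions about the count itself remain open. One is whether the logarithmic factor in Theorem 2.2(c) can be removed for $d\ge2$. The other concerns patterns without small separators. For the maxcut relaxation on a bounded-degree expander, we do not know whether any fixed degree permits $o(n^{3/2})$ variables.
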